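\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\mP}{\mathcal P}
\newcommand{\gap}{\mathbf{gap}}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\sign}{\mathbf{sign}}
\newcommand{\dist}{\mathbf{dist}}

\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp Exponential Burn-in for the Open-Loop\\ Penalized Conditional Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The penalized conditional gradient method (P-CGM) minimizes an $L$-smooth convex loss plus a function of a gauge. Sun and Bach showed that if this function grows quadratically, the step sizes $2/(t+1)$ give an $O(1/t)$ rate and finite support identification, with no line search and no prior bound on the iterates. We determine how long these guarantees can take to set in. For the penalty $\mu\|x\|_1^2$, the worst-case number of iterations needed to reach constant normalized accuracy, or to identify a support with constant normalized margin, is $2^{(3/4+o(1))L/\mu}$. The worst case is over smooth convex losses, dimensions and tie-breaking rules. Over gauges of asymmetry $\beta$, the exponent $3/4$ becomes $(2\beta+1)/(2\beta+2)$. A quadratic loss in two variables already forces $2^{(1/2-o(1))L/\mu}$ iterations. For nonnegative sparse problems, every problem-independent step size sequence with a dimension-free $O(1/t)$ rate has an exponential burn-in. Finally, with steps $2/(t+1)$, a penalty growing as $\mu\xi^2/\log\xi$ in the gauge value $\xi$ gives convergence on all $L$-smooth convex losses if and only if $L/\mu<3.591\ldots$.
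\end{abstract}

\section{Introduction}

Conditional gradient methods build a sparse solution one atom at a time. We study their penalized form, which addresses
\begin{equation}
\underset{x\in\R^d}{\mathrm{minimize}}\quad F(x):=f(x)+\phi(\kappa(x)).
\label{eq:main}
\end{equation}
Here $f$ is convex and $L$-smooth, $\phi$ is convex and increasing, and
\[
\kappa(x)=\min_{c_p\geq0}\Big\{\sum_{p\in\mP_0}c_p:\sum_{p\in\mP_0}c_pp=x\Big\}
\]
is the gauge of a finite set of atoms $\mP_0$. From a point $x^{(1)}$, P-CGM iterates
\begin{align*}
s^{(t)}&\in\underset{s}{\mathrm{argmin}}\;\nabla f(x^{(t)})^Ts+\phi(\kappa(s)), &&\text{(Select)}\\
x^{(t+1)}&=(1-\theta_t)x^{(t)}+\theta_ts^{(t)}. &&\text{(Merge)}
\end{align*}
Unless stated otherwise, $\theta_t=2/(t+1)$.

No constraint keeps $s^{(t)}$ bounded. Sun and Bach \cite{sb20,sb21} proved that none is needed if $\phi(\xi)\geq\mu\xi^2-\phi_0$. The error is then at most $G/(t+1)$ for some $G$, and a safe screening rule finds the support in $O(1/\delta^2)$ iterations, where $\delta$ is the distance to degeneracy \cite[Theorems 3 and 5]{sb21}. Their constant $G$ is defined implicitly through the early errors, and their discussion describes the dependence on the condition number
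\[
K:=L/\mu
\]
as quadratic. We show that the best constant is $4^{K+o(K)}$, and we find the exact exponential order of the burn-in time.

\paragraph{Example.} Take $f(x)=50(x_1-x_2)^2-x_1-x_2$ and the penalty $\frac12\|x\|_1^2$, so that $K=200$. The solution $(\frac12,\frac12)$ is far from degenerate. Started at $0$, P-CGM neither improves on its initial objective value nor screens a single atom in its first $10^{28}$ iterations (Property \ref{prop:simple}).

\paragraph{Role of the gauge.} The early steps overshoot and carry the iterate to distance about $2^K$. This distance is the same in all the gauge classes we consider, but the speed of the return is not. It is governed by the \emph{asymmetry}, the smallest $\beta\in[1,\infty]$ with $\kappa(-x)\leq\beta\kappa(x)$ for all $x$. Norms have $\beta=1$, and the $\ell_1$ norm restricted to nonnegative vectors has $\beta=\infty$. We write
\[
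c_\beta:=\frac{2\beta+1}{2\beta+2},\qquad c_1=\frac34,\qquad c_\infty=1.
\]

\subsection{Related work}

\paragraph{Penalized CGM.} Other analyses control the iterates through a boundedness assumption \cite{bach15}, or through improvement steps and line search \cite{hjn,yzs,zhao}, or state their rate in terms of the largest $\|s^{(t)}-x^{(t)}\|$ along the run \cite{mrp}. The classical $\Omega(1/t)$ lower bound \cite{jaggi} comes from the sparsity of the iterates and is linear in $L$. We use its instance as a test problem in appendix \ref{app:steps}.

\paragraph{Early divergence.} Exponential constants are a known feature of gradient methods with untuned decreasing steps \cite{bm}. Two works are closest to ours. Grimmer and Li \cite{gl} bound the early divergence of the Euclidean subgradient method on strongly convex problems, and give a quadratic on which the iterates grow to $10^{56}$ before returning. Yang et al.\ \cite{ylfh} prove an exponential lower bound for untuned gradient steps on smooth, possibly nonconvex functions. The idea of following an overshoot by a region of slow progress appears there. In our setting the loss must be convex, and the speed of the return depends on the geometry of the atoms. We know of no earlier determination of that speed. Divergence of gradient descent without a globally Lipschitz gradient, which parallels section \ref{sec:growth}, is studied in \cite{pb}.

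\paragraph{Smoothed maxima.} Our sharp instance contains a smoothed maximum of linear forms, as do the lower bounds of Guzm\'an and Nemirovski \cite{gn}. We smooth by a strongly convex dual term \cite{nesterov}, with the usual exponent $1+1/\log N$ of $\ell_1$ geometry \cite{ny}.

\paragraph{Safe screening.} The rule we study belongs to the gap-based family of \cite{fgs}. Upper bounds on identification times are given in \cite{nfs} for such rules and in \cite{brz} for away-step methods.

\subsection{Contributions and outline}

All results concern convex problems. The first two take $\phi(\xi)=\mu\xi^2$, with errors and margins measured in the units of Definition \ref{def:norm}.
\begin{itemize}
\item With steps $2/(t+1)$ and any gauge of asymmetry at most $\beta$, the burn-in lasts at most $2^{c_\beta K+O(\sqrt K)}$ iterations (Theorem \ref{th:upper}). The exponent is exact (Theorem \ref{th:lower}). In the matching instance, which has dimension $O(K)$ and breaks ties by lowest index, the solution is a single atom with margin $1$. For $2^{(c_\beta-o(1))K}$ iterations that atom is not selected and no atom is screened.
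\item Any problem-independent step size sequence with a dimension-free $O(1/t)$ rate, monotone or not, has burn-in $e^{\Omega(K)}$ for the nonnegative $\ell_1$ gauge. For each $\omega<1$, the rate $O(t^{-\omega})$ is attainable with polynomial burn-in (Theorem \ref{th:steps}).
\item With steps $2/(t+1)$, the quadratic growth assumption can be weakened by one logarithmic factor and no further, and we find the critical constant (Theorem \ref{th:growth}).
\end{itemize}

\paragraph{Outline.} Section \ref{sec:simple} fixes notation and treats the two-variable example. Sections \ref{sec:upper} and \ref{sec:lower} prove the matching bounds. Section \ref{sec:other} varies the step sizes and the penalty.

\section{P-CGM on a simple sparse problem}
\label{sec:simple}

\subsection{Setting}

Let $\mP=\conv(\mP_0\cup\{0\})$, where $\mP_0$ spans $\R^d$. Let $\|\cdot\|$ be the norm with unit ball $\conv(\mP\cup-\mP)$, so that $\|x\|\leq\kappa(x)$. Logarithms are natural.

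\begin{assumption}
The function $\phi:\R_+\to\R$ is strictly convex and increasing, with $\phi(\xi)/\xi\to\infty$. The loss $f$ is convex and differentiable, and
\[
f(x')\leq f(x)+\nabla f(x)^T(x'-x)+\tfrac L2\|x'-x\|^2,\qquad\forall x,x'.
\]
The starting point has finite gauge.
\end{assumption}

Put $\psi(\nu)=\mathrm{argmax}_{\xi\geq0}\{\nu\xi-\phi(\xi)\}$, which is nondecreasing in $\nu$, and
\[
z^{(t)}=-\nabla f(x^{(t)}),\qquad \nu_t=\max_{p\in\mP}p^Tz^{(t)},\qquad \xi_t=\psi(\nu_t).
\]
Then $s^{(t)}=\xi_tp$, where the linear maximization oracle (LMO) returns any $p\in\mP_0\cup\{0\}$ attaining $\nu_t$. Stars denote the same quantities at a minimizer $x^*$. By optimality, $\kappa(x^*)=\xi^*$ and $(z^*)^Tx^*=\nu^*\xi^*$.

\paragraph{Gap and screening.} Write $\Delta_t=F(x^{(t)})-F(x^*)$ and
\[
\gap_t=-(z^{(t)})^Tx^{(t)}+\phi(\kappa(x^{(t)}))+\phi^*(\nu_t).
\]
Smoothness and convexity give the standard inequalities
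\begin{equation}
\Delta_{t+1}\leq\Delta_t-\theta_t\,\gap_t+\tfrac L2\theta_t^2\|s^{(t)}-x^{(t)}\|^2,\qquad \gap_t\geq\Delta_t.
\label{eq:descent}
\end{equation}
The screening rule discards an atom $p$ at iteration $t$ if
\begin{equation}
\nu_t-p^Tz^{(t)}>2\sqrt{L\,\gap_t}.
\label{eq:rule}
\end{equation}
The \emph{margin} $\delta$ is the least value of $\nu^*-p^Tz^*$ over atoms outside the support of $x^*$. By \cite[Theorems 2 and 3]{sb20}, rule \eqref{eq:rule} never discards a support atom, and it discards all other atoms once $\gap_t<\delta^2/(16L)$.

\begin{definition}
\label{def:norm}
A \emph{normalized problem} with condition number $K$ has $\phi(\xi)=\xi^2/2$, $L=K/2$, $\kappa(x^{(1)})\leq1$ and $\kappa(x^*)\leq1$. In particular $\xi_t=\nu_t$.
\end{definition}

A problem with $\phi(\xi)=\mu\xi^2$ and $\kappa(x^{(1)}),\kappa(x^*)\leq R$ is normalized by dividing $x$ by $R$ and $F$ by $2\mu R^2$. This changes neither the method nor the rule. Errors are thus measured in units of $2\mu R^2$, and margins in units of $2\mu R$.

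\subsection{An exponential burn-in in two variables}

\begin{property}
\label{prop:simple}
Let $K\geq4$ be an integer, and consider the normalized problem
\[
f(x)=\tfrac K4(x_1-x_2)^2-x_1-x_2,\qquad\kappa=\|\cdot\|_1,\qquad x^{(1)}=0.
\]
Its solution is $(\frac12,\frac12)$, with margin $2$. Under any tie-breaking rule and for all $t\leq2^{K/2}/\sqrt{K+2}$, we have $\Delta_t\geq\Delta_1=\frac12$ and \eqref{eq:rule} discards no atom.
\end{property}

\begin{proof}
Let $w=x_1-x_2$ and $r=x_1+x_2$. Since $F\geq\frac K4w^2-\|x\|_1+\frac12\|x\|_1^2$, the solution is as stated, with value $-\frac12$ and $z^*=(1,1)$.

We have $z=(1-\frac K2w,\,1+\frac K2w)$. The LMO therefore returns $e_1$ or $e_2$, opposing the sign of $w$, and $\nu=1+\frac K2|w|$. The iterates stay nonnegative, so $\Delta=\frac K4w^2+\frac12(r-1)^2$. The first step gives $|w_2|=r_2=1$, and then
\[
|w_{t+1}|\geq\frac{K+1-t}{t+1}|w_t|,\qquad t(t+1)(r_{t+1}-1)=(t-1)t(r_t-1)+Kt|w_t|.
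\]
Let $J=\lceil K/2\rceil$. For $2\leq t\leq J$, the first relation gives $|w_t|\geq\frac{2}{K(K+1)}\binom{K+1}{t}\geq1$. For $t>J$, the second gives
\[
t^2(r_t-1)\geq KJ|w_J|\geq\frac K{K+1}\binom{K+1}J\geq\frac{2^K}{K+2}.
\]
Hence $\Delta_t\geq\frac12$ on the stated range. On that range, $\gap=\Delta+\frac K4w^2+\frac12(\nu^2-1)\geq\frac12\nu^2$. The right side of \eqref{eq:rule} is then at least $\sqrt K\nu\geq2\nu$, and the left side is at most $2\nu$.
\end{proof}

The mass $r$ deposited by the overshoot is removed only by averaging, at the speed $t^{-2}$. We will see that other losses slow the return to about $t^{-1/c_\beta}$.

\section{An upper bound for general gauges}
\label{sec:upper}

\subsection{Iterate control}

In this subsection $\phi$ is general and $\theta_t\in(0,1]$ is any nonincreasing sequence. Fix a number $\bar\xi$ and a positive nondecreasing function $\Omega$ such that
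\begin{equation}
\psi(\nu^*+n)\leq\bar\xi+n\,\Omega(n),\qquad\forall n\geq0.
\label{eq:Omega}
\end{equation}
In particular $\bar\xi\geq\xi^*$. Define
\begin{gather*}
D_t=f(x^{(t)})-f(x^*)+(z^*)^T(x^{(t)}-x^*),\qquad m_t=\sqrt{2LD_t},\qquad n_t=(\nu_t-\nu^*)_+,\\
y_t=(\xi_t-\bar\xi)_+,\qquad r_t=(\kappa(x^{(t)})-\bar\xi)_+,\qquad\rho_t=r_t+2\bar\xi.
\end{gather*}
Since $f$ is smooth and convex, $n_t\leq\|z^{(t)}-z^*\|_*\leq m_t$. Also $y_t\leq n_t\Omega(n_t)$ and $\|s^{(t)}-x^{(t)}\|\leq y_t+\rho_t$. We often drop the index $t$ in proofs.

\begin{lemma}[One step]
\label{lem:one}
For all $t$,
\[
D_{t+1}\leq(1-\theta_t)D_t-\theta_tn_ty_t+\tfrac L2\theta_t^2(y_t+\rho_t)^2,\qquad r_{t+1}\leq(1-\theta_t)r_t+\theta_ty_t.
\]
\end{lemma}

\begin{proof}
As a function of $x$, $D$ is convex and $L$-smooth, vanishes at $x^*$, and has gradient $z^*-z$. Thus $(z^*-z)^T(x^*-x)\leq-D$. Moreover,
\[
(z^*-z)^T(s-x^*)\leq\nu^*\xi-\nu^*\xi^*-\nu\xi+\nu\xi^*=-(\nu-\nu^*)(\xi-\xi^*)\leq-ny,
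\]
where the last step uses that $\psi$ is nondecreasing and $\bar\xi\geq\xi^*$. Adding these and applying smoothness gives the first claim. The second follows from convexity of $\kappa$.
\end{proof}

\begin{lemma}[Overshoot]
\label{lem:over}
Let $W_t=m_t+L\sqrt{\theta_t}\,\rho_t$. Then
\[
W_{t+1}\leq(1+2\sqrt{\theta_t})\,\max\{1,\;L\theta_t\Omega(W_t)-1\}\;W_t.
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the maximum in the statement and $\zeta=L\theta y$. Then $0\leq\zeta\leq(\Lambda+1)n$, so $|\zeta-n|\leq\Lambda n$ and $\zeta\leq2\Lambda m$. By Lemma \ref{lem:one} and $n\leq m$,
\[
m_{t+1}^2\leq m^2-n^2+(\zeta-n)^2+2\zeta L\theta\rho+(L\theta\rho)^2\leq(\Lambda m+2L\theta\rho)^2.
\]
Also $L\rho_{t+1}\leq L\rho+2\Lambda m$. Since $\theta_{t+1}\leq\theta$, we get $W_{t+1}\leq(1+2\sqrt\theta)(\Lambda m+L\sqrt\theta\rho)$.
\end{proof}

\begin{lemma}[End of the overshoot]
\label{lem:end}
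Suppose $6L\theta_{t_0}\Omega(3W_{t_0})\leq1$, and let $U_t=D_t+3L\theta_{t_0}r_t^2$. Then for all $t\geq t_0$,
\[
m_t\leq3W_{t_0},\qquad U_{t+1}\leq(1-\theta_t/2)U_t+6L\theta_t^2\bar\xi^2.
\]
\end{lemma}

\begin{proof}
Let $B=3W_{t_0}^2/L$. By the definition of $W_{t_0}$, we have $U_{t_0}\leq B$ and $12L\theta_t\bar\xi^2\leq B$.

Suppose $U_t\leq B$. Then $m_t\leq3W_{t_0}$, so $ny\geq6L\theta_{t_0}y^2$. Use Lemma \ref{lem:one}, together with $r_{t+1}^2\leq(1-\theta)r^2+\theta y^2$, to obtain
\[
U_{t+1}\leq(1-\theta)U_t-3L\theta\theta_{t_0}y^2+\tfrac32L\theta^2(y^2+r^2+4\bar\xi^2)\leq(1-\theta/2)U_t+6L\theta^2\bar\xi^2\leq B.
\]
Both claims follow by induction.
\end{proof}

\subsection{Convergence and screening}

\begin{thm}[Upper bound on the burn-in]
\label{th:upper}
Fix $\beta\in[1,\infty]$, and let $K\geq4$. There is $H=2^{K+O(\sqrt K)}$ such that the following hold on every normalized problem with asymmetry at most $\beta$, under any tie-breaking rule. For all $t$,
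\begin{equation}
\kappa(x^{(t)})=O\big(Ht^{-1/c_\beta}+1\big).
\label{eq:return}
\end{equation}
For all $t\geq\bar T:=\lceil H^{c_\beta}\rceil$,
\[
\Delta_t+\min_{i\leq2t}\gap_i=O\Big(K^2\Big(\frac{\bar T^2}{t^2}+\frac1t\Big)\Big).
\]
If the margin is at least $\delta\in(0,1]$, rule \eqref{eq:rule} identifies the support within $2^{c_\beta K+O(\sqrt K)}/\delta+O(K^3/\delta^2)$ iterations. The implied constants depend only on $\beta$.
\end{thm}

\begin{proof}
\emph{Size of the overshoot.} Condition \eqref{eq:Omega} holds with $\bar\xi=1$ and $\Omega\equiv1$. We have $W_1\leq2K$ and $L\theta_t=K/(t+1)$. With $J$ the largest integer below $K/2$,
\[
\prod_{t\geq1}\max\Big\{1,\frac K{t+1}-1\Big\}\leq\prod_{j=1}^J\frac{K-j}j\leq\binom{\lceil K\rceil-1}{J}\leq2^K.
\]
Lemma \ref{lem:over} thus gives $W_t\leq2^{K+O(\sqrt K)}$ up to $t_0=\lceil6K\rceil$, where Lemma \ref{lem:end} applies. Hence $m_t$, $\xi_t\leq1+m_t$ and $\kappa(x^{(t)})$ are at most $2^{K+O(\sqrt K)}$ for all $t$.

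\emph{Speed of the return.} Put
\[
k=\frac\beta{2\beta+1}\in[\tfrac13,\tfrac12],\qquad\lambda=2-2k=\frac1{c_\beta},\qquad V_t=D_t+\tfrac k2\rho_t^2.
\]
For finite $\beta$, convexity and $-z^Tx\leq\beta\nu\kappa(x)$ give
\[
D\leq(z^*-z)^T(x-x^*)\leq\kappa(x)+\beta\nu\kappa(x)+\nu\leq\beta(y+2)\rho.
\]
Therefore $(\lambda-1)D\leq k(y+2)\rho$. This also holds for $\beta=\infty$, where $\lambda=1$.

Next, $y\leq n\leq m$ and $\rho^2\leq6V$, so $(y+\rho)^2\leq5KV$. Lemma \ref{lem:one} gives $\rho_{t+1}\leq\rho+\theta(y+2-\rho)$, where $|y+2-\rho|\leq y+\rho$. Consequently
\begin{align*}
V_{t+1}-V&\leq\theta\big[-D-y^2+k\rho(y+2-\rho)\big]+2K^2\theta^2V\\
&=\theta\big[-\lambda V+(\lambda-1)D-y^2+k\rho(y+2)-k^2\rho^2\big]+2K^2\theta^2V\\
&\leq\theta\big[-\lambda V-(y-k\rho)^2+4k\rho\big]+2K^2\theta^2V.
\end{align*}
Since $k\rho\leq\sqrt V$, concavity of the square root yields
\[
\sqrt{V_{t+1}}\leq\Big(1-\frac\lambda{t+1}+\frac{4K^2}{(t+1)^2}\Big)\sqrt{V_t}+\frac4{t+1}.
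\]
For $K^2\leq i\leq t$, the product of the factors in parentheses from $i$ to $t-1$ is $O((i/t)^\lambda)$. Unroll the recursion from $\lceil K^2\rceil$, and use the overshoot bound at earlier times. This gives $\sqrt{V_t}\leq Ht^{-\lambda}+O(1)$ for all $t$, with $H=2^{K+O(\sqrt K)}$, and proves \eqref{eq:return}.

\emph{Error and gap.} By \eqref{eq:descent} and $\|s-x\|^2\leq5KV$,
\begin{equation}
t(t+1)\Delta_{t+1}\leq(t-1)t\,\Delta_t+8K^2V_t.
\label{eq:tele}
\end{equation}
For $t\geq\bar T$ we have $V_t=O(1)$. If $\beta$ is finite, then $\Delta\leq D+\beta\kappa(x)+1+\frac12\kappa(x)^2$, so $\Delta_{\bar T}=O(1)$. If $\beta=\infty$, summing \eqref{eq:tele} from $t=1$ gives $\Delta_{\bar T}=O(K^2)$. In both cases, summing \eqref{eq:tele} from $\bar T$ gives the bound on $\Delta_t$.

Summing \eqref{eq:descent} over $t\leq i<2t$, where $\sum_i\theta_i\geq1$, gives $\min_i\gap_i\leq\Delta_t+O(K^2/t)$. The support is identified once this is below $\delta^2/(8K)$.
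\end{proof}

\paragraph{Comparison with Sun and Bach.} Theorem \ref{th:upper} confirms an $O(K^2)$ coefficient of $1/t$ for large $t$. However, the best $G$ such that $\Delta_t\leq G/(t+1)$ for all $t\geq2$ and all normalized problems is $4^{K+O(\sqrt K)}$. The upper bound follows from \eqref{eq:tele}, and the lower bound from the value of $|w_J|$ in Property \ref{prop:simple}.

\section{A matching lower bound}
\label{sec:lower}

We use the coordinates $(x_+,x_-,x_1,\ldots,x_N,x_\star)$, in this order, and the gauge
\begin{equation}
\kappa(x)=\sum_i\max\{x_i,-\beta x_i\},
\label{eq:gauge}
\end{equation}
summed over all coordinates. Its atoms are $e_i$ and $-e_i/\beta$. It is the $\ell_1$ norm if $\beta=1$. If $\beta=\infty$, the negative atoms are absent. In every case $\|\cdot\|=\|\cdot\|_1$. The LMO breaks ties in favor of the first coordinate. We take $\phi(\xi)=\xi^2/2$, $x^{(1)}=e_+$, and
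\begin{equation}
f(x)=f_A(x_+,x_-,x_1)+f_C(x_1,\ldots,x_N)-x_\star.
\label{eq:hard}
\end{equation}
The \emph{amplifier} $f_A$ places a mass of about $2^K$ on $x_1$ and then switches off. The \emph{cascade} $f_C$ keeps drawing mass into new coordinates, which slows the return.

\subsection{The amplifier}

\begin{lemma}[Amplifier]
\label{lem:amp}
For all large $K$ there are a time $t_*$ and a convex function $f_A\geq0$, with $f_A(0)=0$ and smoothness constant at most $(K-K^{3/4})/2+1$, such that P-CGM on the loss $f_A-x_\star$ behaves as follows.
\begin{enumerate}
\item It selects $e_+$ or $e_-$ for $t<t_*$, and $e_1$ at $t_*$. At these iterations $\|z^{(t)}\|_\infty=\nu_t$.
\item At the next iterate, $f_A=0$ and $x_1=2^{K+o(K)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon=K^{-1/4}$ and $L_1=(1-3\epsilon)K/2$. For a sign $\varsigma$ chosen below, define
\[
w=(1-\epsilon)(x_+-x_-)+\varsigma(1-2\epsilon)x_1,\qquad u=\epsilon(x_++x_-)+2\epsilon x_1,
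\]
and, with the Euclidean distance in the plane,
\[
f_0=\tfrac12L_1(1+\epsilon)\,\dist^2\big((w,u/\sqrt\epsilon),\;\{(w',u'):|w'|\leq\sqrt\epsilon\,u'\}\big).
\]
Where $u\geq0$, this equals $\frac12L_1h^2$ with $h=(|w|-u)_+$. The columns of the map $x\mapsto(w,u/\sqrt\epsilon)$ have squared norm at most $1+4\epsilon^2$. So $f_0$ is convex, with smoothness constant at most $L_1(1+\epsilon)(1+4\epsilon^2)\leq(1-\epsilon)K/2$.

\emph{Oscillation.} Run P-CGM on $f_0-x_\star$. Initially $u_1=\epsilon$ and $h_1=1-2\epsilon$. Whenever $L_1h_t>1$, we have $\nu_t=\|z^{(t)}\|_\infty=L_1h_t$, and the LMO returns whichever of $e_\pm$ opposes the sign of $w_t$. This holds for either $\varsigma$, since $e_1$ at best ties. The step adds mass $\alpha_th_t$, where $\alpha_t=L_1\theta_t$. Let
\[
E_t=(1-4\epsilon)\alpha_th_t-(1-\theta_t)(h_t+2u_t),
\]
and let $t_*$ be the first time with $E_t<0$. For $t<t_*$, direct substitution gives
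\begin{equation}
h_{t+1}=E_t+2\epsilon\alpha_th_t,\qquad u_{t+1}=(1-\theta_t)u_t+\epsilon\alpha_th_t.
\label{eq:osc}
\end{equation}
Here $E_t\geq0$ implies $u_{t+1}\leq\alpha_th_t$, and hence $h_{t+1}\geq2\epsilon u_{t+1}$. Since $2\epsilon^2L_1>1$, induction shows that up to time $t_*$,
\[
h_t\geq2\epsilon u_t,\qquad u_t\text{ is strictly increasing},\qquad L_1h_t>1.
\]
We have $\alpha_t/(1-\theta_t)=2L_1/(t-1)$, so $E_t<0$ as soon as $t-1\geq2(1-4\epsilon)L_1$. Thus $t_*$ is finite and $t_*-1<2L_1$, which means $\alpha_{t_*}>1-\theta_{t_*}$.

\emph{Growth.} Let $K_1=\lfloor2(1-6\sqrt\epsilon)L_1\rfloor=K-o(K)$ and $J=\lfloor K_1/2\rfloor$. For $t<J$ we have $(1-6\sqrt\epsilon)\alpha_t\geq K_1/(t+1)\geq2$. If also $u_t\leq\sqrt\epsilon h_t$, as is true for $t=1$, then
\[
E_t\geq\big((1-5\sqrt\epsilon)\alpha_t-1\big)h_t\geq(1+\sqrt\epsilon\,\alpha_t)h_t>0.
\]
By \eqref{eq:osc}, it follows that $u_{t+1}\leq\sqrt\epsilon h_{t+1}$ and $h_{t+1}\geq(K_1/(t+1)-1)h_t$. Hence $t_*\geq J$ and
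\[
h_J\geq\frac{h_1}{K_1-1}\binom{K_1-1}J=2^{K-o(K)}.
\]
Also $u_{t_*}\geq u_J\geq\epsilon\alpha_{J-1}h_{J-1}\geq\epsilon h_J$ and $\alpha_{t_*}\geq\frac12$. Therefore $\alpha_{t_*}h_{t_*}\geq\epsilon^2h_J$.

\emph{Exit.} Choose $\varsigma=-\sign(w_{t_*})$, so that $e_1$ ties at time $t_*$. If $e_1$ were selected then, the next point would satisfy
\[
|w|-u=\max\{E_{t_*},\;(1-\theta_{t_*}-\alpha_{t_*})h_{t_*}\}<0,\qquad u-x_1<u_{t_*}.
\]
To force this selection, set
\[
f_A=f_0+\tfrac12(u-x_1-u_{t_*}+\chi)_+^2,\qquad0<\chi<u_{t_*}-u_{t_*-1}.
\]
The new term is $1$-smooth, and it vanishes at $0$ and at all iterates before $t_*$. At $t_*$ it raises $z_1$ by $(1-2\epsilon)\chi$ and lowers $z_\pm$ by $\epsilon\chi$, so $e_1$ is selected. For small $\chi$, the two strict inequalities above give $f_A=0$ at the next iterate. There $x_1\geq\alpha_{t_*}h_{t_*}\geq2^{K-o(K)}$. The upper bound on $x_1$ follows from \eqref{eq:return}, since the problem is normalized, with solution $e_\star$.
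\end{proof}

\subsection{The cascade}

Let $\Gamma=2^{K+o(K)}$ be the value of $x_1$ produced by Lemma \ref{lem:amp}. Fix constants $0<b<\beta$ and $0<q<1$, and put
\[
\eta=b(1-q)^2,\qquad g=\frac{1+b}{1+qb+\eta}>1,\qquad\gamma=\frac{\log g}{\log(1/q)}.
\]
Let $\Gamma_j=\Gamma q^{j-1}$, and let $N=\Theta(K)$ be the last index with $\Gamma_N\geq1$. With $\tau=1/\log N$, define
\[
\ell_j(x)=\Gamma_j\Big(b\sum_{i=1}^jx_i-\sum_{i=j+1}^Nx_i\Big),\qquad
f_C(x)=\max_{\pi\geq0,\;\sum_j\pi_j\leq1}\;\sum_{j=1}^N\Big(\pi_j\ell_j(x)-\eta\Gamma_j^2\frac{\pi_j^{1+\tau}}{1+\tau}\Big).
\]
The function $f_C$ is convex and nonnegative, and $f_C(0)=0$. The maximizer $\pi$ is unique, and there is a multiplier $M\geq0$ such that
\begin{equation}
\eta\Gamma_j^2\pi_j^\tau=(\ell_j-M)_+,\qquad M\Big(1-\sum_j\pi_j\Big)=0.
\label{eq:kkt}
\end{equation}
In particular $M\geq\ell_j-\eta\Gamma_j^2$ for every $j$.

\begin{property}[Smoothness of the cascade]
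\label{prop:smooth}
The function $f_C$ is $O(\log K)$-smooth with respect to $\|\cdot\|_1$.
\end{property}

\begin{proof}
In the variables $\pi_j\Gamma_j$, the subtracted sum has a diagonal Hessian with entries $\eta\tau\pi_j^{\tau-1}$. On the interior of the feasible set, Cauchy--Schwarz gives, for any $v$,
\[
\|v\|_1^2\leq\Big(\sum_j\pi_j^{1-\tau}\Big)\sum_j\pi_j^{\tau-1}v_j^2\leq N^\tau\sum_j\pi_j^{\tau-1}v_j^2,\qquad N^\tau=e.
\]
The sum is therefore $(\eta\tau/e)$-strongly convex for $\|\cdot\|_1$, and its conjugate is $e/(\eta\tau)$-smooth for $\|\cdot\|_\infty$. Now $f_C$ is this conjugate evaluated at $(\ell_j(x)/\Gamma_j)_j$, and $|\ell_j(x)|/\Gamma_j\leq\max\{1,b\}\|x\|_1$.
\end{proof}

\begin{lemma}[Slow return]
\label{lem:cascade}
On the loss \eqref{eq:hard}, the first $t_*$ steps are those of Lemma \ref{lem:amp}. Afterwards P-CGM selects only among $e_2,\ldots,e_N$, with $\|z^{(t)}\|_\infty\leq\max\{1,b\}\nu_t$, at every iteration before the first one at which
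\[
t^2\kappa(x^{(t)})\geq\Gamma^{1+\gamma}/g.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\nabla f_C(0)=0$. Steps along $e_2,\ldots,e_N$ only shrink $(x_+,x_-,x_1)$ toward $0$. By convexity $f_A$ then stays at its minimum value $0$, and its gradient vanishes.

Let $S_j=x_1+\dots+x_j$ and $S=S_N$. We will use the following observation.
\begin{itemize}
\item[$(*)$] If $x_{k+1}=\dots=x_N=0$ and $S\geq\Gamma_k$, then $\sum_i\pi_i=1$, and $\pi_i=0$ for all $i>k$.
\end{itemize}
Indeed, $M\geq\ell_k-\eta\Gamma_k^2\geq(b-\eta)\Gamma_kS\geq qb\Gamma_kS$. This is positive, and it is at least $\ell_i=b\Gamma_iS$ for $i>k$. So $(*)$ follows from \eqref{eq:kkt}.

Say that an iterate is in \emph{stage $j$} if $\sum_i\pi_i=1$, the last positive weight is $\pi_j$, $S\geq\Gamma_j$, and $x_i=0$ for $j+1<i\leq N$. By $(*)$, $x^{(t_*+1)}$ is in stage $1$.

\emph{Selection in stage $j<N$.} For $1\leq i\leq N$,
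\[
z_i=\sum_{l<i}\pi_l\Gamma_l-b\sum_{l\geq i}\pi_l\Gamma_l.
\]
For $i>j$ this equals $\nu:=\sum_l\pi_l\Gamma_l\geq\Gamma_j>1$. For $i\leq j$ it lies in $[-b\nu,\nu)$. Since $b<\beta$, $z_\pm=0$ and $z_\star=1$, the method takes $s=\nu e_{j+1}$. The new value of $S$ is a convex combination of $S$ and $\nu$, so it is still at least $\Gamma_j$. Thus $(*)$ applies to the new iterate with $k=j+1$.

\emph{The stage never decreases.} Before the step $\ell_j>M$, so
\[
\sum_{i<j}\Big(\frac{(\ell_i-\ell_j)_+}{\eta\Gamma_i^2}\Big)^{1/\tau}\leq\sum_{i<j}\pi_i<1.
\]
The step replaces $\ell_i-\ell_j$ by $(1-\theta)(\ell_i-\ell_j)-\theta\nu(\Gamma_i-\Gamma_j)$, so the left side stays below $1$. If $\pi_j=\pi_{j+1}=0$ after the step, then $M\geq\ell_j$, and \eqref{eq:kkt} gives $\sum_i\pi_i<1$. This contradicts $(*)$. The new iterate is therefore in stage $j$ or $j+1$.

\emph{Mass gained per stage.} At the first iterate of stage $j+1$, we have $\ell_{j+1}>M\geq\ell_j-\eta\Gamma_j^2$ and $S\geq\Gamma_j$. Dividing by $\Gamma_j$,
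\[
qbS\geq(1+b)S_j-S-\eta S,\qquad\text{that is,}\qquad S\geq gS_j.
\]
Steps taken in stage $j$ leave $t(t-1)S_j$ unchanged, and $S_j=S$ when that stage begins. So $t(t-1)S$ grows by a factor of at least $g$ from the start of one stage to the start of the next. If stage $N$ begins at time $t$, then
\[
t^2\kappa(x^{(t)})\geq t(t-1)S\geq\Gamma g^{N-1}\geq\Gamma^{1+\gamma}/g,
\]
because $g^N=q^{-\gamma N}$ and $\Gamma q^N<1$.
\end{proof}

\subsection{Convergence and screening}

\begin{thm}[Lower bound on the burn-in]
\label{th:lower}
Fix $\beta\in[1,\infty]$ and $0<c<c_\beta$. For all large $K$ there is a normalized problem in dimension $O(K)$, with gauge \eqref{eq:gauge}, whose unique solution is a single atom with margin $1$, and on which the following holds when ties are broken by lowest index. For every $t\leq2^{cK}$, the optimal atom is not selected, $\Delta_t\geq\frac12$, and rule \eqref{eq:rule} discards no atom.
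\end{thm}

\begin{proof}
Let $\lambda=1/c_\beta$. Then $(2-\lambda)c<(2-\lambda)/\lambda=\beta/(1+\beta)$. As $q\to1$ we have $\gamma\to b/(1+b)$. So we can fix $b<\beta$ and $q<1$ with $\gamma>(2-\lambda)c$.

By Lemma \ref{lem:amp} and Property \ref{prop:smooth}, the loss \eqref{eq:hard} is $(K/2)$-smooth for large $K$. We have $F\geq-x_\star+\frac12\kappa(x)^2\geq-\frac12$, with $F=-\frac12$ exactly at $x^*=e_\star$. There $z^*=e_\star$, so the problem is normalized and has margin $1$.

For $t\leq2^{cK}$ we have $t^\lambda\leq2^K$, and \eqref{eq:return} gives
\[
t^2\kappa(x^{(t)})\leq2^{(1+(2-\lambda)c+o(1))K}.
\]
For large $K$ this is less than $\Gamma^{1+\gamma}/g=2^{(1+\gamma+o(1))K}$. Lemmas \ref{lem:amp} and \ref{lem:cascade} therefore cover all these iterations, and $x_\star$ stays $0$. In particular $F\geq0$, so $\Delta_t\geq\frac12$.

Finally, $-z^Tx\geq f(x)-f(0)\geq0$ at these iterates, so $\gap_t\geq\nu_t^2/2$. The right side of \eqref{eq:rule} is at least $\sqrt K\nu_t$, while the left side is at most $(1+\max\{1,b\})\nu_t$.
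\end{proof}

Together, Theorems \ref{th:upper} and \ref{th:lower} show that the worst-case time to reach $\Delta_t<\frac12$ is $2^{(c_\beta+o(1))K}$. The same holds for identifying a support with margin $1$. For the $\ell_1$ norm both times are $2^{(3/4+o(1))L/\mu}$, and no polyhedral norm has a larger exponent.

\section{Other step sizes and penalties}
\label{sec:other}

\subsection{Other step sizes}

If $K$ is known, the steps $2/(t+6K)$ avoid the overshoot, by Lemma \ref{lem:end} with $t_0=1$. Exact line search avoids it too, since it never increases $F$. A sequence fixed in advance must give up either the $O(1/t)$ rate or a polynomial burn-in.

\begin{thm}[Rate against burn-in]
\label{th:steps}
\leavevmode
\begin{enumerate}
\item Let $(\theta_t)\subset(0,1]$ be any fixed sequence. Suppose that $\Delta_{T+1}\leq C/T$ for all $T$, on all normalized problems with $K=2$ in all dimensions. Then there is $c=c(C)>0$ such that, for all large $K$, some normalized problem with the nonnegative $\ell_1$ gauge in dimension at most $K$ has $\Delta_t\geq\frac12$ for all $t\leq e^{cK}$.
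\item Let $\theta_t=t^{-\omega}$ with $0<\omega<1$. On every normalized problem with $K\geq4$, we have $\Delta_t\leq C'K^2t^{-\omega}$ for all $t\geq K^{C'}$, where $C'$ depends only on $\omega$.
\end{enumerate}
\end{thm}

The proof is in appendix \ref{app:steps}.

\subsection{Minimum growth of $\phi$}
\label{sec:growth}

Sun and Bach leave open what happens below quadratic growth, and their experiments suggest that the requirement may not be tight. We return to $\theta_t=2/(t+1)$. Let $K_*=3.591\ldots$ be the solution of $K_*\log K_*=K_*+1$.

\begin{thm}[Growth threshold]
\label{th:growth}
Fix $L>0$.
\begin{enumerate}
\item If $\limsup_{\nu\to\infty}\psi(\nu)/(\nu\log\nu)<K_*/(2L)$, then for every gauge, $L$-smooth convex loss and starting point, the iterates are bounded and $\Delta_t+\min_{i\leq t}\gap_i=O(1/t)$.
\item If $\psi(\nu)\geq\frac{K_*}{2L}\,\nu\log\nu$ for all large $\nu$, then for $f(x)=\frac L2(x-b)^2$, $\kappa(x)=|x|$, $x^{(1)}=0$ and every large $b$, we have $|x^{(t)}|\to\infty$.
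\end{enumerate}
\end{thm}

\begin{proof}
For the first claim, there are $\gamma\in(\frac12,1)$ and $\bar\xi$ such that \eqref{eq:Omega} holds with $\Omega(n)=\frac{\gamma K_*}{2L}\log\max\{e,n\}$. The tangent to the logarithm at $K_*$ gives $\log\max\{1,a-1\}\leq a/K_*$ for all $a\geq0$. With $u_t=\log\max\{e,W_t\}$, Lemma \ref{lem:over} then yields
\[
u_{t+1}\leq\Big(1+\frac\gamma{t+1}\Big)u_t+2\sqrt{\theta_t}.
\]
Since $\sum_tt^{-\gamma-1/2}<\infty$, we get $u_t=O(t^\gamma)$. So $\theta_t\Omega(3W_t)\to0$, and Lemma \ref{lem:end} bounds $m_t$, and with it $\xi_t$ and $\kappa(x^{(t)})$. The rates follow from \eqref{eq:descent}, as at the end of the proof of Theorem \ref{th:upper}.

For the second claim, $\nu_t=L|x^{(t)}-b|$. Suppose $\nu_t\geq\max\{Lb,K_*^{t+1}\}$, which holds at $t=1$ for large $b$. Then
\[
\nu_{t+1}\geq L\theta_t\psi(\nu_t)-(1-\theta_t)\nu_t-\theta_tLb\geq\Big(\frac{K_*\log\nu_t}{t+1}-1\Big)\nu_t\geq K_*\nu_t,
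\]
and the claim follows by induction.
\end{proof}

\paragraph{Example: Logarithmic correction.} Suppose $\phi(\xi)=\mu\xi^2/\log\xi$ for large $\xi$. Then $\phi'(\xi)$ is at most $2\mu\xi/\log\xi$ and asymptotic to it. Hence $\psi(\nu)$ is eventually at least $\nu\log\nu/(2\mu)$ and asymptotic to it. So P-CGM converges on all $L$-smooth convex losses if and only if $L/\mu<K_*$.

\paragraph{Example: Powers.} For $\phi(\xi)=\xi^\alpha/\alpha$ with $1<\alpha<2$, we have $\psi(\nu)=\nu^{1/(\alpha-1)}$. For every $L>0$, the method diverges on a one-dimensional least squares problem.

\section{Conclusion}

Open-loop P-CGM converges without a bound on its iterates, but it can take exponentially long in $L/\mu$ to do so. For the standard steps and a quadratic penalty, the asymmetry of the gauge determines the exact worst-case exponent. A line search or a bound on $L/\mu$ removes the overshoot.

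Some questions remain. Our sharp instance has a nonquadratic loss, and for quadratic losses with the $\ell_1$ norm we only place the exponent in $[\frac12,\frac34]$. The lower bound for arbitrary step sizes is proved for the nonnegative $\ell_1$ gauge and not for a norm. We make no claim about the reweighted nonconvex method of \cite{sb21}.

\appendix

\section{Step size results from section \ref{sec:other}}
\label{app:steps}

\begin{proof}[Proof of Theorem \ref{th:steps}, part 1]
We use the gauge with atoms $e_0,e_1,\ldots$ and start at $e_0$. Assume without loss of generality that $C\geq1$, and let $A=8C$.

\emph{What the rate forces.} After $T$ steps, the starting point and the steps carry the weights
\[
w_0=\prod_{i\leq T}(1-\theta_i),\qquad w_t=\theta_t\prod_{t<i\leq T}(1-\theta_i),\qquad\sum_{t=0}^Tw_t=1.
\]
Following \cite{jaggi}, take $f(x)=\frac12\|x\|_2^2-\sum_ix_i$ in dimension $d>T+1$. This is a normalized problem with $K=2$. Each step has $\xi_t=1$ and selects a coordinate that is currently zero. Comparing with the uniform vector of mass $1$ gives $\Delta_{T+1}\geq\frac12(\sum_tw_t^2-1/d)$. Letting $d\to\infty$, we get $\sum_tw_t^2\leq2C/T$. By Cauchy--Schwarz, any $T/A$ or fewer of the weights sum to at most $\frac12$. This has two consequences.
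\begin{itemize}
\item[(i)] At least $T/A-1$ of the first $T$ steps have $\theta_t\geq1/(2T)$, since the other steps have total weight below $\frac12$.
\item[(ii)] The product of $1-\theta_t$ over the last $\lfloor T/A\rfloor$ steps is at least $\frac12$. If $2A\leq T_0\leq T$, at most $2A\log T$ such blocks cover $(T_0,T]$. Hence $\prod_{T_0<t\leq T}(1-\theta_t)\geq T^{-2A}$.
\end{itemize}

\emph{The instance.} Let $T_0=\lfloor e^{-2A}K/8\rfloor$. In $\R^{T_0+1}$, set $a_0=v_1=e_0$. For $1\leq t\leq T_0$, define
\[
Y_t=\|v_t\|_2,\qquad a_t=-\frac{v_t}{4Y_t}+\frac{\sqrt{15}}4e_t,\qquad v_{t+1}=\Big((1-\theta_t)v_t+\theta_t\frac{KY_t}8a_t\Big)_+.
\]
The vector $v_t$ is nonnegative and its last nonzero coordinate is $t-1$. So the $a_t$ are unit vectors, and no two of the $v_t$ are parallel. Let $Q$ have columns $a_0,\ldots,a_{T_0}$, and let $f(x)=\frac K4\|(Qx)_+\|_2^2$. This is a normalized problem with $x^*=0$.

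We claim that $(Qx^{(t)})_+=v_t$, and that step $t\leq T_0$ selects $e_t$. If the identity holds at time $t$, then $z_j=-\frac K2a_j^Tv_t$. This gives $z_t=KY_t/8$ and $z_0\leq0$. For every other $j$, we have $z_j\leq Kv_j^Tv_t/(8Y_j)<KY_t/8$. So $s^{(t)}=(KY_t/8)e_t$. Negative entries of $Qx^{(t)}$ have index below $t$, where $a_t\leq0$, so they stay nonpositive. The identity therefore holds at time $t+1$.

\emph{Overshoot.} The last nonzero entry of $v_{t+1}$ gives $Y_{t+1}\geq\frac{\sqrt{15}}4\theta_tKY_t/8$. We also have $Y_{t+1}\geq\frac{\sqrt{15}}4(1-\theta_t)Y_t$. Indeed, if the positive part truncates nothing, the right side is the distance from $(1-\theta_t)v_t$ to the line $\R a_t$. Otherwise $\theta_tK/8\geq1-\theta_t$ and the first bound applies. For $K\geq8$, the two bounds give
\[
Y_{t+1}\geq e^{-1}\max\{1,\theta_tK/4\}\,Y_t.
\]
For $T\leq T_0$, each step counted in (i) has $\theta_tK/4\geq e^{2A}$. Therefore
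\[
\log Y_{T+1}\geq-T+2A(T/A-1)=T-2A.
\]
For large $K$, it follows that $\Delta_t\geq\frac K4Y_t^2\geq\frac12$ for all $t\leq T_0+1$.

\emph{Return.} We have $\|x^{(T_0+1)}\|_1\geq Y_{T_0+1}$, and all atoms are nonnegative. So (ii) gives $\|x^{(T+1)}\|_1\geq e^{T_0-2A}T^{-2A}$ for $T\geq T_0$. Thus $\Delta_{T+1}\geq\frac12$ whenever $T\leq e^{T_0/(2A)-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:steps}, part 2]
Take $\bar\xi=1$, $\Omega\equiv1$ and $t_0=\lceil(3K)^{1/\omega}\rceil$, so that $\frac1{12}\leq L\theta_{t_0}\leq\frac16$. Lemma \ref{lem:over} gives $W_t\leq2K(3K)^{t_0}$ for $t\leq t_0$. By Lemma \ref{lem:end} and \eqref{eq:descent} with $\theta_1=1$, both $U_t$ and $\Delta_t$ are at most $\exp(K^{O(1)})$ for all $t\geq t_0$.

If a nonnegative sequence satisfies $B_{i+1}\leq(1-\theta_i/2)B_i+A\theta_i^2$ for $t/2\leq i<t$, where $t\geq2$, then
\[
B_t\leq B_{\lceil t/2\rceil}\exp(-t^{1-\omega}/8)+4A\theta_t.
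\]
Applied to the recursion of Lemma \ref{lem:end}, this gives $U_t=O(1)$ once $t\geq K^{O(1)}$. From then on, $\|s^{(t)}-x^{(t)}\|^2\leq(m_t+r_t+2)^2=O(K)$. Applying the same estimate to \eqref{eq:descent}, with $A=O(K^2)$, finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bach15} F. Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.}, 25(1):115--129, 2015.

\bibitem{bm} F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}, 2011.

\bibitem{brz} I. M. Bomze, F. Rinaldi, and D. Zeffiro. Active set complexity of the away-step Frank--Wolfe algorithm. arXiv:1912.11492, 2019.

\bibitem{fgs} O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. \emph{ICML}, 2015.

\bibitem{gl} B. Grimmer and D. Li. Some primal-dual theory for subgradient methods for strongly convex optimization. arXiv:2305.17323, 2023.

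\bibitem{gn} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.

\bibitem{hjn} Z. Harchaoui, A. Juditsky, and A. Nemirovski. Conditional gradient algorithms for norm-regularized smooth convex optimization. \emph{Math. Program.}, 2015.

\bibitem{jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.

\bibitem{mrp} D. Mart\'inez-Rubio and S. Pokutta. Beyond short steps in Frank--Wolfe algorithms. arXiv:2501.18773, 2025.

\bibitem{nfs} E. Ndiaye, O. Fercoq, and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.

\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nesterov} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 2005.

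\bibitem{pb} V. Patel and A. S. Berahas. Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418, 2022.

\bibitem{sb20} Y. Sun and F. Bach. Safe screening for the generalized conditional gradient method. arXiv:2002.09718, 2020.

\bibitem{sb21} Y. Sun and F. Bach. Screening for a reweighted penalized conditional gradient method. arXiv:2107.01106, 2021.

\bibitem{ylfh} J. Yang, X. Li, I. Fatkhullin, and N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. \emph{NeurIPS}, 2023.

\bibitem{yzs} Y. Yu, X. Zhang, and D. Schuurmans. Generalized conditional gradient for sparse estimation. \emph{J. Mach. Learn. Res.}, 2017.

\bibitem{zhao} R. Zhao. On the convergence rate of the duality gap in the generalized Frank--Wolfe method under the weak growth condition. arXiv:2608.23767, 2026.

\end{thebibliography}

\end{document}
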